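\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\bfseries Noether theorem in stochastic optimal control\\
via comparison of solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Noether theorem of De Vecchi, Mastrogiacomo, Turra
and Ugolini for stochastic control problems with deterministic coefficients: the
generating function of a time-preserving contact symmetry of the
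Hamilton-Jacobi-Bellman equation, evaluated on a $C^{1,2}$ solution along its
optimal trajectory, is a local martingale. The proof rests on the fact that the
difference between any other solution and the given one is a local
supermartingale along that trajectory. It uses no derivative of the Hamiltonian
and no third derivative of the solution. The same argument covers symmetries
that include a deterministic time change.
\end{abstract}

\section{Introduction}

A symmetry of a differential equation, in the sense of Lie, turns solutions into
solutions. For equations of variational origin, Noether showed that continuous
symmetries of the action yield quantities that are constant along the motion
(see, e.g., \cite{Olver}).

\medskip

For random dynamics the word ``constant'' has been read in more than one way.
Misawa \cite{Misawa} studied functions that are conserved along each path.
Thieullen and Zambrini \cite{TZ} asked instead for martingales, and Lescot and
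Zambrini \cite{LZ} derived such martingales from the point symmetries of a
Hamilton-Jacobi-Bellman (HJB) equation with quadratic Hamiltonian. This line of
work is continued in \cite{LQZ} and, on manifolds, in \cite[Section~7.5]{HZ}. A
version for Markov processes without control is due to Baez and Fong \cite{BF}.

General controlled diffusions and contact symmetries were treated by De Vecchi,
Mastrogiacomo, Turra and Ugolini \cite{DMTU}. Suppose that the coefficients of
the problem are deterministic, that $U$ is a $C^{1,2}$ solution of the HJB
equation, and that $X$ is the associated optimal trajectory. Their main result
\cite[Theorem~4.3]{DMTU} says that, if $\Omega(t,x,u,u_x)$ generates a contact
symmetry of the equation, then
\[
  O_t=\Omega[U](t,X_t),\qquad\text{where}\quad
  \Omega[U](t,x)=\Omega\bigl(t,x,U(t,x),\nabla U(t,x)\bigr),
\]
is a local martingale.

The proof in \cite{DMTU} expands $O_t$ by It\^o's formula, with all the
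covariations of $X$, $U(\cdot,X)$ and $\nabla U(\cdot,X)$. It then identifies
the coefficients of $X$ with derivatives of the Hamiltonian by an envelope
theorem, and matches the drift with the determining equation of the symmetry. One
can condense this computation by quoting the fact that $\Omega[U]$ solves the
linearized equation (see \cite[Chapter~5]{Olver}). In either form, the argument
differentiates the Hamiltonian and needs $D^3U$ and $\partial_t\nabla U$. Indeed,
the theorem in \cite{DMTU} is stated for $U\in C^{1,2}$, while its proof invokes
$U\in C^{2,3}$.

\medskip

We prove the theorem as stated, for $U\in C^{1,2}$, without computing the drift
of $O$ (Theorem~\ref{thm:noether}). Two facts suffice, both valid up to the exit
of $X$ from a ball.
\begin{itemize}
\item If $V$ is any other solution of the HJB equation, then $(V-U)(t,X_t)$ is a
supermartingale.
\item The symmetry moves $U$ through solutions
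$U^\lambda=U+\lambda\,\Omega[U]+\mathcal O(\lambda^2)$, for $\lambda$ of
\emph{both} signs.
\end{itemize}
Hence $\lambda^{-1}(U^\lambda-U)(t,X_t)$ is a supermartingale for $\lambda>0$ and
a submartingale for $\lambda<0$, and its limit $O_t$ is a martingale. The
determining equation, the formula for the second prolongation and the
differentiability of the Hamiltonian play no role.

With small changes, the proof applies to generating functions
$f(t)u_t+\Omega(t,x,u,u_x)$ (Theorem~\ref{thm:time}). This confirms an
expectation expressed in \cite[Remark~4.4]{DMTU}. The separate result for random
coefficients \cite[Theorem~4.8]{DMTU} is not considered here.

\medskip

Each ingredient is classical, and our contribution is to combine them. The first
fact is a form of the martingale principle of optimal control (see \cite{DV}) and
underlies every verification theorem. The second is Cauchy's method of
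characteristics for the equation $\partial_\lambda u=\Omega(t,x,u,u_x)$ (see
\cite[Section~3.2]{Evans}). Dividing an inequality by a parameter of either sign
is the usual way of proving envelope theorems (see \cite{MS}), and here it is
applied to processes. The idea of obtaining martingales by letting a symmetry act
on solutions appears, for linear equations, in \cite{LZ,LQZ}.

\subsection*{Plan of the paper}

Sections~\ref{s:control} and~\ref{s:contact} recall the definitions needed from
stochastic control and from contact geometry. Section~\ref{s:noether} contains
the proof of Noether theorem, followed by its extension to time changes.

\section{Some background on stochastic optimal control}\label{s:control}

Fix $T>0$, a set $K\subset\R^d$, and measurable functions $\mu$, $\sigma$, $L$ on
$[0,T]\times\R^n\times K$ with values in $\R^n$, $\R^{n\times m}$, $\R$,
respectively. Let $W$ be an $m$-dimensional Brownian motion for a filtration
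$(\mathcal F_t)$, let $\alpha$ be a progressively measurable $K$-valued process,
and let $X$ be a continuous adapted solution of
\begin{equation}\label{eq:sde}
  \dd X_t=\mu(t,X_t,\alpha_t)\dd t+\sigma(t,X_t,\alpha_t)\dd W_t,
  \qquad X_0=x_0,\quad t\in[0,T].
\end{equation}
The initial time is set to $0$ only for ease of notation. Given a terminal reward
$g$, one wants to maximize
\[
  \mathcal J(\alpha)=\mathbb E\biggl[\int_0^T L(t,X_t,\alpha_t)\dd t+g(X_T)\biggr].
\]
For $p\in\R^n$ and $q$ in the space $\mathbb S^n$ of symmetric matrices, put
\begin{align*}
  \mathcal H(t,x,p,q,a)&=\mu(t,x,a)\cdot p
  +\tfrac12\operatorname{tr}\bigl(\sigma\sigma^\top(t,x,a)\,q\bigr)+L(t,x,a),\\
  H(t,x,p,q)&=\sup_{a\in K}\mathcal H(t,x,p,q,a).
\end{align*}
The \emph{HJB equation} is
\begin{equation}\label{eq:hjb}
  \partial_tU+H(t,x,\nabla U,D^2U)=0,\qquad 0<t<T.
\end{equation}
No terminal condition is imposed on its solutions. As usual, $U\in C^{1,2}$ means
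that $U$, $\partial_tU$, $\nabla U$ and $D^2U$ exist and are continuous.

From now on $U\in C^{1,2}([0,T]\times\R^n)$ is a fixed solution
of~\eqref{eq:hjb}, and $\alpha$ is optimal for $U$ in the following sense.

\begin{assumption}\label{ass:max}
For $\dd t\otimes\mathbb P$-almost every $(t,\omega)$, the value $\alpha_t$
maximizes
\[
  a\mapsto\mathcal H\bigl(t,X_t,\nabla U(t,X_t),D^2U(t,X_t),a\bigr),\qquad a\in K.
\]
\end{assumption}

\begin{remark}
The control used in \cite{DMTU} is
$\alpha_t=\mathcal A(t,X_t,\nabla U(t,X_t),D^2U(t,X_t))$, where $\mathcal A$ is a
measurable maximizer of $\mathcal H$. It satisfies Assumption~\ref{ass:max} by
definition.

So does every optimal control in the setting of the verification theorem
\cite[Theorem~3.5.2]{Pham}. There $U$ is the value function and has quadratic
growth, while $\sup_t|X_t|^2$ and $\int_0^T|L(t,X_t,\alpha_t)|\dd t$ are
integrable. It\^o's formula and localization give
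$U(0,x_0)-\mathcal J(\alpha)=\mathbb E\int_0^T(H-\mathcal H)\dd t$, with the
integrand evaluated along $(X,\alpha)$. This integrand is non-negative, so it
vanishes almost everywhere when $\alpha$ is optimal.
\end{remark}

\section{Jet spaces and contact symmetries}\label{s:contact}

We refer to \cite[Chapter~2]{Bocharov} and \cite[Chapter~21]{Stephani} for the
classical notions in this section. The \emph{jet} of a function
$\varphi\in C^{1,2}$ is the map
\[
  j\varphi(t,x)=(t,x,\varphi,\nabla\varphi,\partial_t\varphi,D^2\varphi)
  \in J=[0,T]\times\R^n\times\R\times\R^n\times\R\times\mathbb S^n .
\]
We write $(t,x,u,p,e,q)$ for the coordinates on $J$. The remaining second order
coordinates $u_{tx}$ and $u_{tt}$ enter none of the formulas below and are
omitted. Equation~\eqref{eq:hjb} says that, for $0<t<T$, the jet $jU$ takes
values in
\[
  \Delta=\{(t,x,u,p,e,q)\in J:\ 0<t<T,\ e+H(t,x,p,q)=0\}.
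\]

A smooth \emph{generating function} $\Omega(t,x,u,p)$ defines a contact vector
field $Y_\Omega$ on $J$. Its local flow $\Phi_\lambda$ leaves $t$ fixed and
solves
\begin{equation}\label{eq:flow}
  \dot x=-\Omega_p,\qquad \dot u=\Omega-p\cdot\Omega_p,\qquad
  \dot p=\Omega_x+p\,\Omega_u,\qquad \dot e=\Omega_t+e\,\Omega_u,\qquad
  \dot q=R .
\end{equation}
Here the dot is $\dd/\dd\lambda$, subscripts denote partial derivatives, and
$R(t,x,u,p,q)$ is a smooth function whose expression we do not need.

The maps $\Phi_\lambda$ are \emph{contact transformations}, which means that they
carry jets of smooth functions to jets of smooth functions. Precisely, let $Q$
and $Q'$ be products of a time interval and a ball.
\begin{itemize}
\item[(C)] Let $\varphi\colon Q'\to\R$ and $G\colon Q\to Q'$ be smooth. If
$\Gamma=\Phi_\lambda\circ j\varphi\circ G$ is defined and its $(t,x)$-component
is the identity of $Q$, then $\Gamma$ is the jet of its own $u$-component.
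\end{itemize}

\begin{definition}\label{def:sym}
The function $\Omega$ is a \emph{contact symmetry} of~\eqref{eq:hjb} if
$\Phi_\lambda$, wherever it is defined, maps $\Delta$ into~$\Delta$.
\end{definition}

\begin{remark}
This is one of the three standard equivalent descriptions of a symmetry used in
\cite{DMTU} (see also \cite[Theorems~2.27 and~2.71]{Olver}), and each of the
other two implies it at once. One asks that solutions be sent to solutions, the
equation being locally solvable. Then every point of $\Delta$ lies on the jet of
a solution, and so does its image. The other is the determining equation
\cite[(4.6)]{DMTU}, which for smooth $H$ reads $Y_\Omega(e+H)=\Omega_u\,(e+H)$.
Then $e+H$ solves a linear homogeneous ODE along the flow, so its zero set is
invariant.
\end{remark}

\section{Noether theorem by comparison of solutions}\label{s:noether}

\subsection{The case of time-preserving symmetries}

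\begin{theorem}[Noether theorem]\label{thm:noether}
Let $U\in C^{1,2}([0,T]\times\R^n)$ solve~\eqref{eq:hjb}, and let $(X,\alpha)$
satisfy~\eqref{eq:sde} and Assumption~\ref{ass:max}. For every contact symmetry
$\Omega(t,x,u,p)$ of~\eqref{eq:hjb}, the process
\[
  O_t=\Omega\bigl(t,X_t,U(t,X_t),\nabla U(t,X_t)\bigr),\qquad t\in[0,T],
\]
is a local martingale.
\end{theorem}

\begin{remark}
If $U$ is $C^{1,2}$ only on $[0,T)\times\R^n$, the theorem applies on each
$[0,T']$ with $T'<T$ and gives a local martingale on $[0,T)$. Since no
ellipticity is assumed, the equation does not force further regularity: for
$\mu=\sigma=L=0$, every $C^2$ function of $x$ is a solution.
\end{remark}

The proof needs two lemmas. Fix a closed ball $B$ centered at $x_0$, and set
\[
  Q=[0,T]\times B,\qquad \tau=T\wedge\inf\{t:X_t\in\partial B\}.
\]

\begin{lemma}\label{lem:compare}
If $V\in C^{1,2}(Q)$ solves~\eqref{eq:hjb} on $Q$, then
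$Z_t=(V-U)(t\wedge\tau,X_{t\wedge\tau})$ is a supermartingale.
\end{lemma}

\begin{proof}
By It\^o's formula, the drift of $Z$ before $\tau$ is
\[
  \bigl[\partial_tV+\mathcal H(t,X_t,\nabla V,D^2V,\alpha_t)\bigr]
  -\bigl[\partial_tU+\mathcal H(t,X_t,\nabla U,D^2U,\alpha_t)\bigr],
\]
since the two terms $L$ cancel. The first bracket is non-positive because
$\mathcal H\le H$. The second vanishes by Assumption~\ref{ass:max}. Thus $Z$ is a
local supermartingale and, being bounded, a supermartingale.
\end{proof}

\begin{lemma}\label{lem:deform}
If $\Omega$ is a contact symmetry, then for all small $|\lambda|$ there is a
solution $U^\lambda\in C^{1,2}(Q)$ of~\eqref{eq:hjb} such that
\begin{equation}\label{eq:expansion}
  U^\lambda=U+\lambda\,\Omega[U]+\mathcal O(\lambda^2)
  \qquad\text{uniformly on }Q .
\end{equation}
\end{lemma}

\begin{proof}
We take for $U^\lambda$ the transform of $U$ by $\Phi_\lambda$. Let $B'$ be the
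closed ball obtained by increasing the radius of $B$ by~$1$, put
$Q'=[0,T]\times B'$, and let $N$ be a compact neighborhood of $jU(Q')$ in $J$.
For small $|\lambda|$ the flow is defined on~$N$.

\emph{Construction.} Let $\varphi\in C^{1,2}(Q')$ satisfy $j\varphi(Q')\subset N$,
and let $\xi_\varphi$ be the $x$-component of $\Phi_\lambda\circ j\varphi$. The
first three equations in~\eqref{eq:flow} do not involve $e$ or $q$. Hence
$\xi_\varphi=x+\lambda h(\lambda,t,x,\varphi,\nabla\varphi)$ with $h$ smooth, and
for $|\lambda|$ below a bound independent of $\varphi$,
\[
  |\xi_\varphi-x|\le\tfrac12,\qquad \|D_x\xi_\varphi-I\|\le\tfrac12
  \qquad\text{on }Q'.
\]
For $(t,y)\in Q$, the map $x\mapsto y+x-\xi_\varphi(t,x)$ is then a
$\frac12$-contraction of $B'$. So exactly one $x\in B'$ solves
$\xi_\varphi(t,x)=y$, and we write $G_\varphi(t,y)=(t,x)$. By the contraction
estimate, $G_\varphi$ is continuous and
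$|G_\varphi-G_U|\le2\sup_{Q'}|\xi_\varphi-\xi_U|$. By the implicit function
theorem, $G_\varphi$ is smooth if $\varphi$ is. Define $\varphi^\lambda$ as the
$u$-component of
\[
  \Gamma_\varphi=\Phi_\lambda\circ j\varphi\circ G_\varphi\colon Q\to J .
\]

\emph{Equation.} Choose smooth $\varphi_k$ with $j\varphi_k\to jU$ uniformly on
$Q'$. For fixed $\lambda$, property~(C) gives
$j(\varphi_k^\lambda)=\Gamma_{\varphi_k}$, and $\Gamma_{\varphi_k}\to\Gamma_U$
uniformly on $Q$. Since $C^{1,2}(Q)$ is complete, $U^\lambda\in C^{1,2}(Q)$ and
$jU^\lambda=\Gamma_U$. As $U$ is a solution and $\Phi_\lambda$ preserves
$\Delta$, the function $U^\lambda$ is a solution too.

\emph{Expansion.} Let $(t,x)=G_U(t,y)$, and evaluate $\Omega$, $\Omega_p$ and $p$
at $jU(t,x)$. By~\eqref{eq:flow}, uniformly on $Q$,
\[
  y=x-\lambda\Omega_p+\mathcal O(\lambda^2),\qquad
  U^\lambda(t,y)=U(t,x)+\lambda(\Omega-p\cdot\Omega_p)+\mathcal O(\lambda^2).
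\]
Taylor's formula gives
$U(t,y)=U(t,x)-\lambda\,p\cdot\Omega_p+\mathcal O(\lambda^2)$. Subtracting, we get
$(U^\lambda-U)(t,y)=\lambda\,\Omega[U](t,x)+\mathcal O(\lambda^2)$. This
is~\eqref{eq:expansion}, because $\Omega[U]$ is Lipschitz in the space variable
on $Q'$ and $|x-y|=\mathcal O(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noether}]
Take $U^\lambda$ from Lemma~\ref{lem:deform}. By Lemma~\ref{lem:compare}, the
process
\[
  \frac{(U^\lambda-U)(t\wedge\tau,X_{t\wedge\tau})}{\lambda}
\]
is a supermartingale for $\lambda>0$ and a submartingale for $\lambda<0$.
By~\eqref{eq:expansion}, it converges to $O_{t\wedge\tau}$ as $\lambda\to0$,
uniformly in $(t,\omega)$. Therefore $O_{t\wedge\tau}$ is both a supermartingale
and a submartingale. Finally, $X$ has continuous paths, so almost surely $\tau=T$
once the radius of $B$ is large enough.
\end{proof}

\subsection{The case of deterministic time changes}

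Consider now a generating function
\[
  \tilde\Omega=f(t)\,e+\Omega(t,x,u,p),
\]
with $f$ smooth on $[0,T]$ and $\Omega$ smooth. Its contact flow, taken over
$0<t<T$, is obtained from~\eqref{eq:flow} by setting $\dot t=-f(t)$ and adding
$f'(t)e$ to $\dot e$. It has property~(C), and we call $\tilde\Omega$ a contact
symmetry if this flow preserves $\Delta$. For quadratic Hamiltonians and point
symmetries the next result goes back to \cite{TZ,LZ}. For general control
problems it was anticipated, with $\Omega$ of point type, in
\cite[Remark~4.4]{DMTU}.

\begin{theorem}\label{thm:time}
Let $U$ and $(X,\alpha)$ be as in Theorem~\ref{thm:noether}. If
$\tilde\Omega=f(t)e+\Omega(t,x,u,p)$ is a contact symmetry of~\eqref{eq:hjb},
then
\[
  \hat O_t=f(t)\,\partial_tU(t,X_t)+\Omega[U](t,X_t),\qquad t\in[0,T],
\]
is a local martingale.
\end{theorem}

\begin{proof}
Keep $B$, $B'$ and $\tau$ as above. Fix $0<\varepsilon<T/2$, and put
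\[
  I=[\varepsilon,T-\varepsilon],\qquad Q=I\times B,\qquad
  Q'=[\varepsilon/2,T-\varepsilon/2]\times B'.
\]
The time component of $\Phi_\lambda$ is the flow $\theta_\lambda$ of
$\dot t=-f(t)$, which depends on no other variable. For $(s,y)\in Q$ and small
$|\lambda|$, define $G_\varphi(s,y)=(t,x)\in Q'$ by $t=\theta_{-\lambda}(s)$ and
$\xi_\varphi(t,x)=y$. With this definition, the first two steps in the proof of
Lemma~\ref{lem:deform} are unchanged and give solutions $U^\lambda\in C^{1,2}(Q)$.

In the third step, the expansions of $y$ and $U^\lambda(s,y)$ are as before, and
$s=t-\lambda f(t)+\mathcal O(\lambda^2)$. Since $U$ is jointly $C^1$,
\[
  U(s,y)=U(t,x)-\lambda f(t)\,\partial_tU(t,x)-\lambda\,p\cdot\Omega_p+o(\lambda)
\]
uniformly. Subtracting, and using the uniform continuity of
$f\partial_tU+\Omega[U]$ on $Q'$, we obtain
\[
  U^\lambda-U=\lambda\bigl(f\,\partial_tU+\Omega[U]\bigr)+o(\lambda)
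  \qquad\text{uniformly on }Q .
\]

The proof of Lemma~\ref{lem:compare}, started at time $\varepsilon$ on the event
$A=\{\tau>\varepsilon\}\in\mathcal F_\varepsilon$, shows that
$\mathbf 1_A\,(U^\lambda-U)(t\wedge\tau,X_{t\wedge\tau})$ is a supermartingale
on~$I$. Dividing by $\lambda$ and letting $\lambda\to0$ from both sides, we find
that $\mathbf 1_A\hat O_{t\wedge\tau}$ is a martingale on $I$. Outside $A$, the
process $\hat O_{t\wedge\tau}$ is constant on $I$. Hence $\hat O_{t\wedge\tau}$
is a martingale on $I$ for every $\varepsilon$. It is bounded and continuous on
$[0,T]$, so by dominated convergence it is a martingale on $[0,T]$. Letting the
radius of $B$ tend to infinity completes the proof.
\end{proof}

\end{document}
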